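# Steepest descent on a Riemannian manifold: a short proof in the convex case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Munier proved that, on a complete finite-dimensional Riemannian manifold, the steepest descent trajectories of a convex function φ with locally Lipschitz gradient converge to minimizers, provided that a minimizer exists. We give a short proof, valid for φ of class C¹. A single triangle inequality shows that φ plus the squared distance to any minimizer is nonincreasing along trajectories. The same estimate gives global existence, convergence of the values and convergence of the trajectory. Neither the first variation formula nor the Gauss lemma is invoked.

**Keywords:** steepest descent, geodesic convexity, Lyapunov function, Riemannian manifold

**AMS Subject Classification:** 34C40, 37N40, 90C25

## 1 Introduction

Let $M$ be a connected, finite-dimensional Riemannian manifold without boundary, with inner product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and distance $\rho$. Given $\phi:M\to\mathbb R$, we study the $C^1$ solutions of

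$$\dot x(t)=-\operatorname{grad}\phi(x(t)). \tag{1}$$

The standing assumptions are

$$(\mathbf H_1)\quad\begin{cases}(M,\rho)\text{ is complete},\\ \phi\text{ is of class }C^1.\end{cases}$$

Our aim is to reprove the main result of Munier [10, Theorem 4]: if $\phi$ is also convex and attains its minimum, then every trajectory converges to a minimizer. As in [10], there is no assumption on the curvature or on the uniqueness of geodesics. The local Lipschitz continuity of the gradient, assumed there, will not be needed.

The Hilbert space antecedent, with weak convergence, is due to Bruck [3]. Munier first shows that the distance to a minimizer decreases. For this he sets aside the stationary case and builds a comparison path in three pieces, with a parameter fixed by an orthogonality condition. To identify the limit, he proves separately that the gradient tends to zero, using an $L^2$ bound, parallel transport and uniform continuity.

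The shortest earlier route known to us goes through the evolution variational inequality

$$\frac{d^+}{dt}\,\rho(x(t),y)^2\le 2\big(\phi(y)-\phi(x(t))\big), \tag{2}$$

where $d^+/dt$ is the upper right derivative; see Muratori and Savaré [11, Section 3]. Where the squared distance is smooth, (2) follows from convexity and the formula for its gradient, as in the Lyapunov computation of [1, Appendix A.1]. On a general complete manifold, one first needs a first variation inequality that remains valid on the cut locus.

The proof below dispenses with that step, because the sharp inequality (2) is more than the theorem requires. We follow the trajectory and a minimizing geodesic to $y$ for the same short time, and apply the triangle inequality. This gives (2) with the extra term $|\operatorname{grad}\phi|^2$ on the right. That term is exactly the rate at which $\phi$ decreases, so it disappears when $\phi$ is added to $\rho^2$.

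We have not seen the theorem proved in this way, but the ingredients have precedents. Cutting a corner is the idea behind [10, Proposition 1], and behind the first variation inequality of metric geometry ([5, Section 4.5], [9, Exercise 0.13]). Controlling a squared-gradient error by the decrease of $\phi$ is standard in the quasi-Fejér analysis of the *discrete* gradient method: see [4], and [6] for nonnegative curvature. Lyapunov functions combining distance and value are classical; see [1, 2]. The last step, in which a cluster point becomes the reference point, is the Fejér–Opial argument [12], also used in [3, 10].

## 2 First results

This section uses only $(\mathbf H_1)$. We rely on two textbook theorems.

* **Hopf–Rinow** [7, Chapter 7]. Closed bounded subsets of $M$ are compact, and any two points $p,y$ are joined by a minimizing geodesic $\gamma:[0,1]\to M$. Such a geodesic satisfies $|\dot\gamma(0)|=\rho(p,y)$ and $\rho(\gamma(h),y)=(1-h)\rho(p,y)$.
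* **Peano** [8, Chapter II]. A continuous vector field has a local integral curve through every point.

Along any solution of (1), the chain rule gives

$$\frac{d}{dt}\phi(x(t))=-|\operatorname{grad}\phi(x(t))|^2\le0. \tag{3}$$

The only local geometric fact we need comes from the continuity of the metric. All symbols $o(h)$ refer to $h\downarrow0$, with the other data fixed.

**Lemma 1** *If two $C^1$ curves $\alpha,\gamma$ start from the same point $p$ with velocities $v,u$, then*

$$\rho(\alpha(h),\gamma(h))\le h|u-v|+o(h).$$

**Proof:** Take a chart whose coordinate basis is orthonormal at $p$, and let $\varepsilon>0$. On a small coordinate ball about $p$, the Riemannian norm is at most $1+\varepsilon$ times the Euclidean norm. For small $h$, the straight segment from $\alpha(h)$ to $\gamma(h)$ lies in this ball and has Euclidean length $h|u-v|+o(h)$. Since $\varepsilon$ is arbitrary, the claim follows. □

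## 3 Convex case

**Definition 1** *We call $\phi$ convex if $\phi\circ\gamma$ is convex for every minimizing geodesic $\gamma:[0,1]\to M$.*

This holds in particular under [10, Definition 2], which tests all geodesics. We now add to $(\mathbf H_1)$ the assumptions

$$(\mathbf H_2)\quad\begin{cases}\phi\text{ is convex},\\ \operatorname{argmin}\phi\ne\emptyset.\end{cases}$$

Subtracting a constant, we may suppose that $\min\phi=0$. For a solution $x(\cdot)$ of (1) on $[0,T)$ and a minimizer $y$, put

$$V_y(t)=\rho(x(t),y)^2+\phi(x(t)).$$

**Proposition 1** *Assume $(\mathbf H_1)$, $(\mathbf H_2)$ and $\min\phi=0$. For every minimizer $y$ and all $0\le a<b<T$,*

$$V_y(b)+2(b-a)\,\phi(x(b))\le V_y(a). \tag{4}$$

*In particular, $V_y$ is nonincreasing.*

**Proof:** Fix $t\in[0,T)$ and a minimizing geodesic $\gamma:[0,1]\to M$ from $x(t)$ to $y$, constant if these points coincide. Write $u=\dot\gamma(0)$ and $g=\operatorname{grad}\phi(x(t))$. By convexity,

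$$\langle g,u\rangle=(\phi\circ\gamma)'(0)\le\phi(y)-\phi(x(t))=-\phi(x(t)). \tag{5}$$

The triangle inequality through $\gamma(h)$, together with Lemma 1 for $v=-g$, gives

$$\rho(x(t+h),y)\le h|u+g|+(1-h)|u|+o(h).$$

Square this and use the convexity of $s\mapsto s^2$:

$$\begin{aligned}\rho(x(t+h),y)^2&\le h|u+g|^2+(1-h)|u|^2+o(h)\\&=\rho(x(t),y)^2+2h\langle g,u\rangle+h|g|^2+o(h).\end{aligned}$$

By (3), $\phi(x(t+h))=\phi(x(t))-h|g|^2+o(h)$. On adding, the terms in $|g|^2$ cancel, and (5) leaves

$$V_y(t+h)-V_y(t)\le-2h\,\phi(x(t))+o(h). \tag{6}$$

We finish as in the proof of the mean value theorem. Let $\sigma=(V_y(b)-V_y(a))/(b-a)$. The continuous function $s\mapsto V_y(s)-\sigma s$ has equal values at $a$ and $b$, so it attains its minimum over $[a,b]$ at some $t<b$. At that point, $\sigma h\le V_y(t+h)-V_y(t)$ for small $h>0$. Then (6) and (3) give $\sigma\le-2\phi(x(t))\le-2\phi(x(b))$, which is (4). □

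**Theorem 1** *Under $(\mathbf H_1)$ and $(\mathbf H_2)$, every maximal forward solution of (1) is defined on $[0,+\infty)$ and converges to a point of $\operatorname{argmin}\phi$.*

**Proof:** Normalize $\min\phi=0$, let $[0,T)$ be the domain of the solution, and choose a minimizer $y$. Inequality (4) with $a=0$ reads

$$\rho(x(t),y)^2+(1+2t)\,\phi(x(t))\le V_y(0). \tag{7}$$

Thus the trajectory stays in a compact ball, on which $|\operatorname{grad}\phi|$ is bounded. If $T$ were finite, $x(\cdot)$ would therefore have a limit at $T$, and Peano's theorem would extend it. Hence $T=+\infty$.

By compactness, $x(t_j)\to\bar x$ for some $\bar x$ and some $t_j\to+\infty$. By (7), $\phi(\bar x)=0$, so Proposition 1 applies to $\bar x$. The function $V_{\bar x}$ is nonincreasing and tends to $0$ along $(t_j)$. Therefore $\rho(x(t),\bar x)^2\le V_{\bar x}(t)\to0$. □

Two remarks complete the comparison with [10].

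**Remark 1** *Convexity was used only in (5), along a minimizing geodesic from $x(t)$ to a minimizer. By (3), both endpoints lie in $A=\{z:\phi(z)\le\phi(x(0))\}$. It is thus enough that $\phi$ be convex along the minimizing geodesics with endpoints in $A$. This covers both weakenings of the hypotheses in [10, Remarks 1 and 2].*

**Remark 2** *The proof did not use the monotonicity of the distance to a minimizer, but this follows by scaling. For $\varepsilon>0$, the curve $s\mapsto x(\varepsilon s)$ solves (1) for $\varepsilon\phi$. Apply (4) to it at the times $a/\varepsilon$ and $b/\varepsilon$, and let $\varepsilon\to0$. With $\min\phi=0$, this gives*

$$\rho(x(b),y)^2+2(b-a)\,\phi(x(b))\le\rho(x(a),y)^2$$

*for every minimizer $y$. The classical rate $\phi(x(t))\le\rho(x(0),y)^2/(2t)$ is the case $a=0$, $b=t$.*

## 4 Example: the flat cylinder

This example shows why the squared distance cannot be assumed smooth near a trajectory. On $M=(\mathbb R/2\pi\mathbb Z)\times\mathbb R$ with the flat metric, the function $\phi(\theta,z)=z^2/2$ is convex, and its minimizers form the circle $z=0$. Take the minimizer $y=(0,0)$ and the solution $x(t)=(\pi,e^{-t})$. For $0\le\theta\le2\pi$,

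$$\rho((\theta,z),y)^2=\min(\theta,2\pi-\theta)^2+z^2,$$

so $\rho(\cdot,y)^2$ is differentiable at no point of the trajectory. Two minimizing geodesics lead from $x(t)$ to $y$, with initial velocities $(\pm\pi,-e^{-t})$, and either can be used in Proposition 1.

Here $V_y(t)=\pi^2+\frac32e^{-2t}$, which confines the trajectory but does not tend to zero. The cluster point is $\bar x=(\pi,0)$, and $V_{\bar x}(t)=\frac32e^{-2t}$ gives the convergence.
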